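\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\d{\mathrm d}
\def\e{\mathrm e}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\1{{\bf 1}}
\newcommand{\noi}{\noindent}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A lower bound for estimating long memory from the sample autocorrelations of a random-coefficient AR(1) panel\\ with a common shock}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Leipus, Philippe, Pilipauskait\.e and Surgailis (2020) estimated the tail index $\beta>1$ of a random autoregressive coefficient from the sample lag 1 autocorrelations of $N$ series of length $T$. We show that a common shock limits the accuracy of every estimator built from these autocorrelations. Over a class of distributions with $\beta\le\bar\beta$ and second-order parameter $\nu$, the minimax rate among such estimators is $\max\{N^{-\nu/(\bar\beta+2\nu)},T^{-\nu/(1+2\nu)}\}$, and the estimator of Leipus et al.\ attains it. The second term is the rate for the memory parameter of a single time series. The lower bound is proved for innovations with all moments finite, a regular (e.g.\ Gaussian) common shock, and $N\le T^\gamma$ with $\gamma<\min\{\bar\beta,2\}$.

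Assuming only a moment of order greater than 2, we also find the exact panel length needed in their central limit theorem. For an admissible threshold $\delta$ with $T\delta\to\infty$, that theorem holds if and only if $T\gg N\delta^{\beta-1}$ when there is a common shock, and if and only if $T\gg (N\delta^{\beta-2})^{1/2}$ when there is none and $\beta\ne5$. The known sufficient condition required at least $T\gg N\delta^{\beta-2}$.
\end{abstract}

\section{Introduction}

Heterogeneity among short memory units is a classical explanation of long memory, going back to \cite{rob1978} and \cite{gran1980}. Its basic model is a panel of stationary random-coefficient AR(1) (RCAR(1)) processes
\begin{equation}\label{model}
X_i(t)=a_iX_i(t-1)+\zeta_i(t),\qquad \zeta_i(t)=b_i\eta(t)+c_i\xi_i(t),\qquad t\in\Z,
\end{equation}
observed for $i=1,\dots,N$ and $t=1,\dots,T$. Here $\eta$ is a common shock and the $\xi_i$ are idiosyncratic shocks. The coefficients $a_i\in(0,1)$ are i.i.d., and near the unit root they have a density
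\begin{equation}\label{tail}
g(1-x)=\kappa\beta x^{\beta-1}(1+O(x^\nu)),\qquad x\to0+.
\end{equation}
The autocovariance of $X_i$ then decays like $t^{1-\beta}$, so that $\beta=2$ separates long from short memory.

A standard approach to such panels has two steps. One first reduces each series to its sample lag 1 autocorrelation $\widehat a_i$, and then works with $\widehat a_1,\dots,\widehat a_N$ in place of the unobserved coefficients. \cite{ber2010} did so in a parametric model and \cite{lei2017} for the distribution function of $a_i$. \cite{lei2020} applied the estimator of \cite{gol1987} to those $\widehat a_i$ which exceed $1-\delta$. Their estimator $\widetilde\beta_N$ has the same normal limit as if the $a_i$ were known, provided $T$ is large enough. The condition on $T$ depends on the number of moments of the innovations, and it always implies $T\gg N\delta^{\beta-2}$. Under long memory this means $T\gg N$.

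Several related problems are well understood. When the $a_i$ are observed, the optimal rate for $\beta$ is $N^{-\nu/(\beta+2\nu)}$; see \cite{hal1984}, \cite{nov2014}, \cite{car2015}. For the memory parameter of one Gaussian series of length $T$, whose spectral density satisfies a second-order condition with exponent $\nu$, the optimal rate is $T^{-\nu/(1+2\nu)}$; see \cite{gir1997}. For independent units, \cite{oku2019} and \cite{joc2024} studied the bias of order $1/T$ which the first step causes in smooth functionals and in the empirical distribution function at a fixed point. Also for independent units, \cite{mor2022} gave conditions under which extreme and intermediate order statistics are unaffected by estimation noise. His conditions are sharp for the worst coupling of noise and signal. None of these results determines how long a panel \eqref{model} must be for $\widetilde\beta_N$, or whether a different second step could do better.

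The present paper addresses both questions. Our main result, Theorem~\ref{thm:minimax}, is a lower bound for \emph{all} functions of $\widehat a_1,\dots,\widehat a_N$. If the common shock has any fixed positive share in the innovations, none of them estimates $\beta$ faster than $T^{-\nu/(1+2\nu)}$, uniformly over a class of distributions \eqref{tail} with $\beta\le\bar\beta$. This is proved for innovations with all moments finite, a regular common shock, and $N\le T^\gamma$ with $\gamma<\min\{\bar\beta,2\}$. In this range we obtain the minimax rate up to constants, and $\widetilde\beta_N$ attains it.

Theorem~\ref{thm:limit} gives the limit distribution of $\widetilde\beta_N$ when $T\delta\to\infty$, under the assumptions of \cite{lei2020} on the model and on $\delta$. It replaces their condition on $T$ by a necessary and sufficient one, which does not involve the number of moments. The conditions compare as follows; the last column refers to $\delta$ at the edge of its admissible range.
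\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
 & $T$ must dominate & at $\delta=N^{-1/(\beta+2\nu)}$\\
\hline
\cite{lei2020}, sufficient & at least $N\delta^{\beta-2}$ & $N^{(2+2\nu)/(\beta+2\nu)}$\\
common shock, exact & $N\delta^{\beta-1}$ & $N^{(1+2\nu)/(\beta+2\nu)}$\\
no common shock, $\beta\ne5$, exact & $(N\delta^{\beta-2})^{1/2}$ & $N^{(1+\nu)/(\beta+2\nu)}$\\
\hline
\end{tabular}
\end{center}
Both new exponents are smaller than 1 for every $\beta>1$.

The lower bound rests on the following observation. Add to $\eta(t)$ a drift $\sum_jk_j\eta(t-1-j)$, where $\sum_jk_j^2$ is a small multiple of $1/T$. This changes the law of the data only slightly. On the other hand, it moves all the $\widehat a_i$ coherently, by a multiple of $(1-a_i^2)\sum_jk_ja_i^j$, up to errors of order about $1/T$. A power series with square summable coefficients can have a logarithmic singularity at 1, and such a displacement changes the tail index. The idea of hiding a logarithm in the low frequencies of white noise is due to \cite{gir1997}. What is new here is that this perturbation of the time series can be traded for a change in the cross-sectional distribution. The drift serves only as a coupling: under both hypotheses the common shock is i.i.d.\ with the same known law.

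Section~\ref{sec2} lists the assumptions and states the minimax theorem. Section~\ref{sec3} treats the limit distribution of $\widetilde\beta_N$ and the test for long memory. Section~\ref{sec4} contains the proofs.

Throughout, $C$ denotes positive constants which need not be the same at each occurrence, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable. We write $x_N\gg y_N$ if $x_N/y_N\to\infty$. The symbols $\to_p$ and $\to_d$ have their usual meaning, and $\Phi$ is the distribution function of ${\cal N}(0,1)$.

\section{Estimation of the tail parameter from sample autocorrelations}\label{sec2}

We work in the setting of \cite{lei2020}.

\medskip
\noi{\bf (G)}\ \ The $a_i\in(0,1)$ are i.i.d.\ with distribution function $G$. On some interval $(1-x_0,1)$, $x_0<1$, $G$ has a continuous density satisfying \eqref{tail}, where $\beta>1$, $\nu>0$, $\kappa>0$.

\medskip
\noi{\bf (A1)}\ \ The $\eta(t)$ are i.i.d.\ with mean 0, variance 1 and a finite moment of order $2p$, $p>1$.

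\medskip
\noi{\bf (A2)}\ \ The $\xi_i(t)$ are i.i.d.\ with mean 0, variance 1 and a finite moment of order $2p$.

\medskip
\noi{\bf (A3)}\ \ The loadings $(b_i,c_i)$ are i.i.d., square integrable, with values in $[0,\infty)^2\setminus\{(0,0)\}$.

\medskip
\noi{\bf (A4)}\ \ The four families $\{a_i\}$, $\{\eta(t)\}$, $\{\xi_i(t)\}$, $\{(b_i,c_i)\}$ are independent.

\medskip
\noi The laws of the shocks and loadings do not depend on $N$. The mean share of the common shock is
$$
\theta:=\E\frac{b_1^2}{b_1^2+c_1^2}\in[0,1].
$$
The next assumption is used only in the lower bound.

\medskip
\noi{\bf (A5)}\ \ All moments of $\eta(0)$ and $\xi_1(0)$ are finite. The Kullback--Leibler divergence of the law of $\eta(0)+y$ from that of $\eta(0)$ is at most $Cy^2$, $y\in\R$.

\medskip
\noi Gaussian, logistic and Laplace common shocks all qualify.

With $\overline X_i:=T^{-1}\sum_{t=1}^TX_i(t)$ and $0/0:=0$, the sample autocorrelations are
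$$
\widehat a_i:=\frac{\sum_{t=1}^{T-1}(X_i(t)-\overline X_i)(X_i(t+1)-\overline X_i)}{\sum_{t=1}^T(X_i(t)-\overline X_i)^2}.
$$
For a threshold $\delta\in(0,1)$ and $r>1$, the estimator of \cite{lei2020} is
\begin{equation}\label{est}
\widetilde\beta_N:=\frac{\sum_{i=1}^N\1(\widetilde a_i>1-\delta)}{\sum_{i=1}^N\1(\widetilde a_i>1-\delta)\ln(\delta/(1-\widetilde a_i))},\qquad \widetilde a_i:=\min\{\widehat a_i,1-\delta^r\}.
\end{equation}
We also allow $r=\infty$, that is, no truncation.

Fix $1<\underline\beta<\bar\beta$, $\nu>0$ and $L>0$. Let ${\cal G}$ be the class of all $G$ which satisfy (G) with $x_0=1/2$, $\beta=\beta(G)\in[\underline\beta,\bar\beta]$, $\kappa\in[1/2,2]$ and
$$
\Big|\frac{g(1-x)}{\kappa\beta x^{\beta-1}}-1\Big|\le Lx^\nu,\qquad 0<x<1/2.
$$
For $T=T_N\to\infty$ put
$$
\rho_N:=\max\big\{N^{-\nu/(\bar\beta+2\nu)},\ T^{-\nu/(1+2\nu)}\big\}.
$$

\begin{theorem}\label{thm:minimax}
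Assume (A1)--(A4) and let $T=T_N\to\infty$.

\smallskip
\noi (i) Suppose in addition that (A5) holds, $\theta>0$, and $N\le T^\gamma$ for some $\gamma<\min\{\bar\beta,2\}$. Then
$$
\lim_{y\to0+}\ \liminf_{N\to\infty}\ \inf_{\widehat\beta}\ \sup_{G\in{\cal G}}\P_G\big(|\widehat\beta-\beta(G)|\ge y\rho_N\big)\ge\frac12,
$$
where the infimum is over all measurable functions $\widehat\beta$ of $(\widehat a_1,\dots,\widehat a_N)$.

\smallskip
\noi (ii) The estimator \eqref{est} with $\delta=\rho_N^{1/\nu}$ and $r\in[1+\nu,\infty]$ satisfies
$$
\lim_{y\to\infty}\ \limsup_{N\to\infty}\ \sup_{G\in{\cal G}}\P_G\big(|\widetilde\beta_N-\beta(G)|\ge y\rho_N\big)=0.
$$
\end{theorem}

\begin{remark}
The two terms of $\rho_N$ are equal when $N=T^{(\bar\beta+2\nu)/(1+2\nu)}$. This point lies strictly inside the range of part (i) exactly when $1<\bar\beta<2+2\nu$, which includes all long memory values and the boundary value 2. Within that range, the autocorrelations give the same rate as the true coefficients if and only if $N^{(1+2\nu)/(\bar\beta+2\nu)}=O(T)$. For example, let $\bar\beta=2$ and $\nu=1$. Then the minimax rate stays at $T^{-1/3}$ while $N$ grows from $T^{4/3}$ to $T^{2-\varepsilon}$. We do not know the minimax rate for wider panels than those in part (i).
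\end{remark}

\begin{remark}
The proof compares two distributions, so it also limits tests. Take $\bar\beta=2$ in part (i). By \eqref{TV} below, for every $\varepsilon>0$ there are $y>0$ and members of ${\cal G}$ with $\beta=2$ and $\beta=2-y\rho_N$ under which the rejection probabilities of any test based on $\widehat a_1,\dots,\widehat a_N$ differ by less than $\varepsilon$, for all large $N$.
\end{remark}

\begin{remark}
Part (i) covers any bias correction or deconvolution applied to the $\widehat a_i$, even with known laws of the shocks and loadings. It does not extend to arbitrary functions of the raw panel. Indeed, if $(b_i,c_i)=(1,0)$, then $X_i(2)^2-X_i(1)X_i(3)=\eta(2)X_i(2)-\eta(3)X_i(1)$, and two linearly independent equations of this kind reveal the shocks. The theorem thus measures what is lost in the first step of the two-step method.
\end{remark}

\section{Limit distribution of the estimator for RCAR(1) panel}\label{sec3}

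In this section $G$ is fixed. We keep the conditions of \citet[Corollary 4]{lei2020} on the threshold:
\begin{equation}\label{delta}
\delta=\delta_N\to0,\qquad N\delta^\beta\to\infty,\qquad N\delta^{\beta+2\min\{\nu,(r-1)\beta\}}\to0.
\end{equation}
Define
$$
\sigma_\beta^2:=2\beta^4\Big(1-\frac{4\beta(\beta-1)}{2\beta-1}\int_0^1\frac{y^{\beta-1}}{1+y}\,\d y\Big),\qquad \mu_\beta:=\frac{\beta^2(5-\beta)}{\beta-1}.
$$
Formula \eqref{v} below shows that $\sigma_\beta^2>0$.

\begin{theorem}\label{thm:limit}
Assume (G), (A1)--(A4) and \eqref{delta}, where $r\in(1,\infty]$. Let $T\delta\to\infty$.

\smallskip
\noi (i) If $\theta>0$, then
$$
\Big(\frac{\beta^2}{\kappa N\delta^\beta}+\frac{\theta^2\sigma_\beta^2}{T\delta}\Big)^{-1/2}(\widetilde\beta_N-\beta)\to_d{\cal N}(0,1).
$$
(ii) If $\theta=0$, then there are random variables $W_N\to_d{\cal N}(0,1)$ such that
$$
\widetilde\beta_N-\beta=\frac{\beta W_N}{\sqrt{\kappa N\delta^\beta}}+\frac{\mu_\beta+o_p(1)}{T\delta}.
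$$
\end{theorem}

\cite{lei2020} reject $H_0:\beta\ge2$ at level $\omega$ when $\widetilde Z_N<\Phi^{-1}(\omega)$. Here $\widetilde Z_N:=\widetilde K_N^{1/2}(\widetilde\beta_N-2)/\widetilde\beta_N$ and $\widetilde K_N$ is the numerator of $\widetilde\beta_N$ in \eqref{est}.

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{thm:limit}, consider the convergence
\begin{equation}\label{CLT}
\sqrt{N\delta^\beta}(\widetilde\beta_N-\beta)\to_d{\cal N}(0,\beta^2/\kappa).
\end{equation}
(i) If $\theta>0$, then \eqref{CLT} holds if and only if $T\gg N\delta^{\beta-1}$.

\smallskip
\noi (ii) If $\theta=0$, then $T\gg(N\delta^{\beta-2})^{1/2}$ is sufficient for \eqref{CLT}. It is also necessary if $\beta\ne5$.

\smallskip
\noi (iii) If $\theta>0$, $\beta=2$ and $\kappa N\delta/T\to\lambda\in[0,\infty]$, then
$$
\P\big(\widetilde Z_N<\Phi^{-1}(\omega)\big)\to\Phi\Big(\frac{\Phi^{-1}(\omega)}{(1+\lambda\theta^2\sigma_2^2/4)^{1/2}}\Big),\qquad \frac{\sigma_2^2}{4}=\frac{64\ln2-40}{3}\approx1.45.
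$$
\end{corollary}

Each of the conditions on $T$ in (i) and (ii) implies $T\delta\to\infty$ by itself. Part (iii) shows that a common shock can push the probability of a false finding of long memory up to $1/2$.

\begin{remark}
In their simulations with independent series, \cite{lei2020} found that estimating the $a_i$ introduces a positive bias. Theorem~\ref{thm:limit}(ii) accounts for its sign, as $\mu_\beta>0$ for $\beta<5$, and predicts that it halves when $T$ doubles. In their Table 2, for $\beta=1.5$ and shape parameter $2.5$, the bias of $\widetilde\beta_N$ exceeds that of the infeasible estimator by $0.19$ at $T=1000$ and by $0.10$ at $T=2000$. Their thresholds are data-driven, so this comparison is only qualitative. The case $r=\infty$ of the theorem also shows that the truncation in \eqref{est} is unnecessary for these panels.
\end{remark}

\section{Proofs}\label{sec4}

{\it Notation.} Put $U_i:=1-a_i$ and $\widehat U_i:=1-\widehat a_i$. Let $F$ be the distribution function of $U_i$; by (G), $F(x)\le Cx^\beta$ on $(0,1]$. Since $\widehat a_i$ is scale invariant, we assume $b_i^2+c_i^2=1$, so that $\theta=\E b_i^2$. Decreasing $p$ if necessary, we assume $1<p<\min\{3/2,\beta\}$, and $p<\underline\beta$ when $G$ ranges over ${\cal G}$.

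For a single series we drop the index $i$. Given $(b,c)$, the $\zeta(t)$ are i.i.d.\ with mean 0, variance 1 and $\|\zeta(t)\|_{2p}\le C$. Estimates for a single series are derived conditionally on $(b,c)$ and are uniform in $(b,c)$.

We keep the innovations fixed and regard $u=1-a\in(0,1]$ as a variable. Let $X(t)=\sum_{l\ge0}a^l\zeta(t-l)$, and let $h(u)$ be one minus the sample autocorrelation of $X(1),\dots,X(T)$. Then $\widehat U=h(U)$, and the random function $h$ is independent of $U$. Write $D:=u\,\d/\d u$ and
\begin{gather*}
S:=\sum_{t=1}^T(X(t)-\overline X)^2,\qquad V:=\sum_{t=2}^T\zeta(t)^2,\qquad M:=\sum_{t=2}^TX(t-1)\zeta(t),\\
B_1:=aX(T)^2+(uT+1)\overline X^2-\overline X(X(1)+X(T)),\qquad
B_2:=X(1)^2-a^2X(T)^2-(1-a^2)T\overline X^2.
\end{gather*}
The recursion \eqref{model} for $t=2,\dots,T$ gives $(\widehat a-a)S=M-B_1$ and $(1-a^2)S=V+2aM+B_2$. Hence, when $S>0$,
\begin{equation}\label{R}
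R(u):=\frac{h(u)}u-1=\frac{(1+a)(B_1-M)}{V+2aM+B_2}.
\end{equation}

For martingale differences $d_l$ and $q\ge2$, the inequalities of Burkholder and Minkowski give
\begin{equation}\label{BM}
\Big\|\sum_ld_l\Big\|_q^2\le C_q\sum_l\|d_l\|_q^2.
\end{equation}
See \citet[Chapters 2 and 3]{hh1980} for Burkholder's and Rosenthal's inequalities and for the martingale central limit theorem. To bound the supremum of a smooth function $\varphi$ over an interval $I\ni x$ we use
\begin{equation}\label{Sob}
\sup_I|\varphi|\le|\varphi(x)|+\int_I|D\varphi(u)|\frac{\d u}u.
\end{equation}

\begin{proposition}\label{prop:mom}
Let $q\ge2$, $\|\zeta(0)\|_q\le C$ and $0\le j\le3$. For $1/T\le u\le1$,
\begin{gather*}
\|D^jX(t)\|_q\le\frac C{\sqrt u},\qquad \|D^j\overline X\|_q\le\frac C{u\sqrt T},\qquad \|D^jM\|_q\le C\sqrt{\frac Tu},\\
\|D^jB_1\|_{q/2}+\|D^jB_2\|_{q/2}\le\frac Cu.
\end{gather*}
Moreover, for all $u\in(0,1]$,
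\begin{equation}\label{Rtail}
\P(V<T/2)\le C\e^{-T/C},\qquad \P(|R(u)|\ge1/2)\le C(Tu)^{-p}.
\end{equation}
\end{proposition}

\begin{proof}
We have
\begin{equation}\label{Da}
|D^j(1-u)^l|\le C\e^{-lu/2},\qquad l\ge0.
\end{equation}
The bounds for $X(t)$ and then for $M$ follow from \eqref{BM}. The bound for $\overline X=\sum_la^l\,T^{-1}\sum_t\zeta(t-l)$ follows from Minkowski's inequality in $l$ and \eqref{BM} in $t$. Leibniz's rule and the Cauchy--Schwarz inequality then give the bounds for $B_1$ and $B_2$.

The first part of \eqref{Rtail} is Hoeffding's inequality for the $\zeta(t)^2$ truncated at a large constant. If $V\ge T/2$ and $|M|,|B_1|,|B_2|\le T/50$, then $|R|<1/2$. So the second part follows from Markov's inequality with $q=2p$ when $Tu\ge1$, and it is trivial otherwise.
\end{proof}

The bound \eqref{Rtail} does not prevent the many series with $U\gg\delta$ from producing too many exceedances. The next proposition rules this out. It uses self-normalization in place of higher moments.

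\begin{proposition}\label{prop:neg}
For every $q\ge1$ there is $C_q$ such that $\E(u/h(u))^q\le C_q$ for all $u\in(0,1]$ and $T\ge2$.
\end{proposition}

\begin{proof}
Expanding the squares shows that
$$
2h(u)S=Q:=\sum_{t=2}^T(X(t)-X(t-1))^2+(X(1)-\overline X)^2+(X(T)-\overline X)^2.
$$
Since $(X(t)-\overline X)^2\le TQ$, we always have $h(u)\ge1/(2T^2)$. We may therefore assume that $T$ is large, and discard events of probability $O(\e^{-T/C})$. We may also assume $S>0$, as $h=1$ otherwise.

Let $W:=\sum_{t=3}^T(\zeta(t)-\zeta(t-1))^2$. Differencing \eqref{model} gives $W\le4Q$. Hoeffding's inequality, applied to every second term of $W$ after truncation, gives $\P(W<T/2)\le C\e^{-T/C}$. We work on the event $W\ge T/2$, where $W+T\le12Q$.

Write $X(t)=a^{t-1}X(1)+X^\circ(t)$ with $X^\circ(t):=\sum_{s=2}^ta^{t-s}\zeta(s)$, and let
$$
\Gamma:=u\sum_{t=1}^TX^\circ(t)^2+X^\circ(T)^2.
$$
Note that $S\le\sum_t(X(t)-a^{T-1}X(1))^2$ and $u\sum_t(a^{t-1}-a^{T-1})^2\le(1-a^{T-1})^2$. Also $(1-a^{T-1})X(1)=X(1)-X(T)+X^\circ(T)$ and $(X(1)-X(T))^2\le2Q$. Together these give $uS\le8Q+4\Gamma$, whence
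$$
\frac u{h(u)}\le16+96\cdot\frac{\Gamma}{V+T}\cdot\frac{V+T}{W+T}.
$$
It remains to bound each of the last two ratios in every $L^q$.

Fix an integer $m>q$ and divide $\{2,\dots,T\}$ into blocks of between $m$ and $2m$ consecutive integers. Comparing each $\zeta(t)$ with the term of smallest modulus in its block, we get
$$
V\le8m^2W+4m\sum_{\text{blocks}}\ \min_{t\in\text{block}}\zeta(t)^2.
$$
Each minimum exceeds $y$ with probability at most $y^{-m}$, so it is bounded in $L^q$. Thus $\|(V+T)/(W+T)\|_q\le C$.

For the other ratio let $d:=\min\{1/u,T\}$ and $I_s:=\1(\zeta(s)^2>d)$. Then $\E I_s\le1/d$ and $\sum_{s=2}^Ta^{|t-s|}\le2d$. Split $X^\circ=X'+X''$ according to $\zeta(s)=\zeta(s)(1-I_s)+\zeta(s)I_s$, and define $\Gamma'$, $\Gamma''$ accordingly, so that $\Gamma\le2\Gamma'+2\Gamma''$. The variables $\zeta(s)(1-I_s)$ are bounded by $\sqrt d$, have second moment at most 1, and have mean at most $1/\sqrt d$ in modulus. Rosenthal's inequality gives $\|X'(t)\|_{2q}\le C\sqrt d$. Hence $\|\Gamma'\|_q\le C(uT+1)d\le CT$.

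Next, $X''(t)^2\le(\sum_{s=2}^ta^{t-s}\zeta(s)^2)(\sum_{s=2}^ta^{t-s}I_s)$. Summing over $t$ gives
$$
\Gamma''\le\sum_{s=2}^T\zeta(s)^2J_s+VJ_T,\qquad J_s:=\sum_{s'=2}^Ta^{|s-s'|}I_{s'}.
$$
Each $J_s$ is a sum of independent $[0,1]$-valued variables with $\E J_s\le2$, so its moments are bounded. Moreover, $J_s-I_s$ is independent of $\zeta(s)$. The weights $\zeta(s)^2/(V+T)$ sum to less than 1, so Jensen's inequality yields
$$
\E\Big(\frac{\sum_s\zeta(s)^2J_s}{V+T}\Big)^q\le\frac1T\sum_{s=2}^T\E\zeta(s)^2\,\E(1+J_s-I_s)^q\le C.
$$
Thus $\|\Gamma/(V+T)\|_q\le C$.
\end{proof}

Let $M_\eta$ be the function $M$ computed with $\eta$ in place of $\zeta$. Then $\E[M(u)|\eta]=\theta M_\eta(u)$. Put
$$
\Psi(x):=\P(\widehat U<x\,|\,\eta)-F(x).
$$

\begin{proposition}\label{prop:cdf}
Assume (G) and (A1)--(A4). Let $0<x<x_0/2$, $T\ge2$ and $n:=Tx$. Then
\begin{gather}
\P(\widehat U<x)\le Cx^\beta,\qquad \E|\1(\widehat U<x)-\1(U<x)|\le Cx^\beta n^{-1/2},\label{a}\\
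\E\big|\Psi(x)-2\theta\kappa\beta x^\beta M_\eta(x)/T\big|=x^\beta n^{-1/2}\varepsilon_1(x,T),\label{b}\\
\E\Psi(x)=x^\beta n^{-1}\big(\kappa\beta(\beta-5)+\varepsilon_2(x,T)\big)+O(x^{\beta+\nu}),\label{c}
\end{gather}
where $\varepsilon_1,\varepsilon_2$ are bounded and tend to 0 as $x\to0$, $n\to\infty$. The constants in \eqref{a} are uniform over ${\cal G}$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:neg}, $\P(h(u)<x)\le C_q(x/u)^q$ for every $q\ge1$. Since $F(u)\le Cu^\beta$,
\begin{equation}\label{intF}
\int_x^1(x/u)^{\beta+1}\d F(u)\le Cx^\beta.
\end{equation}
The first bound in \eqref{a} follows. Together with $\E M_\eta(x)^2\le T/x$ it settles the case $n<2$. From now on let $n\ge2$.

\smallskip
{\it Step 1: inverting $h$.} Put $I:=[x/2,2x]$ and
$$
\Lambda:=\max_{j\le2}\ \sup_I\Big\{\frac{|D^jM|}T+\Big(\frac{|D^jB_1|+|D^jB_2|}T\Big)^{1/2}\Big\},\qquad \Omega:=\{\Lambda\le\lambda_0,\ V\ge T/2\},
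$$
where $\lambda_0>0$ is a small absolute constant. By Proposition~\ref{prop:mom} and \eqref{Sob},
\begin{equation}\label{Lam}
\|\Lambda\|_{2p}\le Cn^{-1/2},\qquad \P(\Omega^c)\le Cn^{-p}.
\end{equation}
Let $A:=(1+a)M/V$. On $\Omega$, uniformly on $I$, we have $D^jA=O(\Lambda)$ for $j\le2$, and \eqref{R} gives
$$
R=-A+\frac{(1+a)B_1}V+\frac{2a}{1+a}A^2+O(\Lambda^3),\qquad DR=-DA+O(\Lambda^2).
$$
So for small $\lambda_0$, $h$ is strictly increasing on $I$ and takes the value $x$ at a unique point $u_x\in I$. From $u_x/x=1/(1+R(u_x))$ we obtain in turn
$$
\ln(u_x/x)=A(x)+O(\Lambda^2),\qquad R(u_x)=R(x)-A(x)\,DA(x)+O(\Lambda^3).
$$
Consequently, on $\Omega$,
\begin{equation}\label{ux}
\Big(\frac{u_x}x\Big)^\beta=1+\beta A-\beta\,\Xi+O(\Lambda^3),\qquad \Xi:=\frac{(1+a)B_1}V+\Big(\frac{2a}{1+a}-\frac{\beta+1}2\Big)A^2-A\,DA,
\end{equation}
with $A$ and $\Xi$ evaluated at $u=x$. On $\Omega^c$ put $u_x:=x$.

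\smallskip
{\it Step 2: series with $U\notin I$.} Fix $p'\in(1,p)$. We claim that
\begin{equation}\label{repl}
\E|\1(\widehat U<x)-\1(U<u_x)|\le Cx^\beta n^{-p'}.
\end{equation}
For $U\in I$ the indicators agree on $\Omega$, so this range contributes at most $F(2x)\P(\Omega^c)$. For $U<x/2$ they differ only if $R(U)\ge1$. By \eqref{Rtail} and $p<\beta$, this contributes at most $C\int_0^x(Tu)^{-p}u^{\beta-1}\d u\le Cx^\beta n^{-p}$. For $u>2x$,
$$
\P(h(u)<x)\le\min\{Cn^{-p},\,C_q(x/u)^q\}\le Cn^{-p'}(x/u)^{\beta+1}
$$
if $q(1-p'/p)\ge\beta+1$. Now \eqref{intF} proves \eqref{repl}.

The variable $u_x$ is independent of $U$, and by (G),
\begin{equation}\label{Fux}
F(u_x)-F(x)=\kappa(u_x^\beta-x^\beta)+O(x^{\beta+\nu}\Lambda)=O(x^\beta\Lambda).
\end{equation}
With \eqref{Lam} and \eqref{repl} this gives the second bound in \eqref{a}.

The factor $(1+a)T\1_\Omega/V$ is bounded and tends to 2 in probability as $x\to0$, $n\to\infty$. By the Cauchy--Schwarz inequality, $n^{1/2}\E|A\1_\Omega-2M/T|$ is therefore bounded and tends to 0. Taking conditional expectations given $\eta$ in \eqref{ux} and \eqref{Fux}, and using \eqref{repl}, we obtain \eqref{b}.

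\smallskip
{\it Step 3: the second-order term.} By \eqref{ux}--\eqref{Fux}, relation \eqref{c} follows once we show that
$$
n\E[\Lambda^3;\Omega]\to0,\qquad n\E[\Xi;\Omega]\to5-\beta,\qquad n\E[A;\Omega]\to0,
$$
and that these three quantities are bounded. The first is at most $Cn^{1-p}$, because $2p<3$.

For the second, note that $nB_1/T$, $nM^2/T^2$ and $nM\,DM/T^2$ are bounded in $L^p$. We may thus replace $\1_\Omega/V$ by $1/T$ at a cost $o(1)$. We have $\E X(T)^2=1/(1-a^2)$ and $Tx^2\,\E\overline X^2\to1$, while the other terms of $B_1$ have mean $O(x^{-1}n^{-1/2})$. Hence $x\E B_1\to3/2$. Further, $\E((1+a)M)^2=(T-1)(2-u)/u$. Applying $D$ to this identity gives $\E[(1+a)M\,D((1+a)M)]=-(T-1)/u$. Therefore
$$
n\E[\Xi;\Omega]\to3+2\Big(1-\frac{\beta+1}2\Big)+1=5-\beta.
$$

For the third, let $\varphi$ be a function on $[0,\infty)$, bounded together with its first two derivatives, such that $\varphi(v)=1/v$ for $v\ge1/2$. By H\"older's inequality $\E[\Lambda;\Omega^c]\le Cn^{-p}$, so
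$$
\E[M/V;\Omega]=\frac1T\sum_{t=2}^T\sum_{s<t}a^{t-1-s}\,\E[\zeta(s)\zeta(t)\varphi(V/T)]+O(n^{-p}).
$$
The terms with $s\le1$ vanish. For $s\ge2$ write $V/T=v+y_s+y_t$, where $y_s:=\zeta(s)^2/T$. Since $\zeta(s)$ and $\zeta(t)$ are centred, the expectation does not change if $\varphi(V/T)$ is replaced by
$$
\varphi(v+y_s+y_t)-\varphi(v+y_s)-\varphi(v+y_t)+\varphi(v).
$$
This difference is at most $C\min\{1,y_s\}\min\{1,y_t\}\le C(y_sy_t)^{p-1/2}$ in modulus. Each expectation is therefore $O(T^{1-2p})$, and $n|\E[A;\Omega]|\le C(T^{2-2p}+n^{1-p})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(i)]
Write $\beta:=\bar\beta$ and $\delta:=\rho_N^{1/\nu}$. Let $\Delta:=\alpha\delta^\nu$, where $\alpha\in(0,1)$ is small and fixed. The constants $C$ below do not depend on $\alpha$, and $N$ is assumed large. We write $d_{TV}$ for the total variation distance and $d_H^2(P,Q):=\int(\sqrt{\d P}-\sqrt{\d Q})^2$. Recall that $d_{TV}^2(P^{\otimes N},Q^{\otimes N})\le Nd_H^2(P,Q)$.

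\smallskip
{\it Step 1: the two hypotheses.} Fix a smooth positive probability density $f_0$ on $(0,1)$ which equals $\beta x^{\beta-1}$ on $(0,2/3]$ and is proportional to $(1-x)^4$ near 1. Let $F_0$ be its distribution function. Given a continuous function $\vartheta$ with $0\le\vartheta(s)\le\min\{1,(s/\delta)^\nu\}$, put
$$
\phi(u):=\Delta\int_u^2(1-\vartheta(s))\frac{\d s}s,\qquad \psi(u):=u\e^{\theta\phi(u)},\qquad F_1:=F_0\circ\psi.
$$
The function $\psi$ is increasing, $\psi(0+)=0$ and $\psi(1)\ge1$. So $F_1$ is a distribution function on $(0,1)$.

Let $\Theta(x):=\int_0^x\vartheta(s)\,\d s/s$. For $x\le2$ we have $\Theta(x)\le\min\{(x/\delta)^\nu/\nu,\ 1/\nu+\ln(2/\delta)\}$; in particular $\Delta\Theta(2)\to0$. On $(0,1/2)$ the density of $F_1$ is
$$
f_1(x)=\kappa_1\beta_1x^{\beta_1-1}\,\e^{\beta\theta\Delta\Theta(x)}\Big(1+\frac{\theta\Delta\vartheta(x)}{1-\theta\Delta}\Big),
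$$
where $\beta_1:=\beta(1-\theta\Delta)$ and $\kappa_1:=\e^{\beta\theta\Delta(\ln2-\Theta(2))}\to1$. The product of the last two factors of $f_1$ lies between 1 and $1+C\alpha x^\nu$. Thus, for small $\alpha$, the laws of $1-U$ under $F_0$ and $F_1$ both belong to ${\cal G}$. Their tail indices differ by $\beta\theta\alpha\rho_N$.

Let $P_j$ be the law of $(\widehat U_1,\dots,\widehat U_N)$ when $U_i\sim F_j$. We shall choose $\vartheta$ so that
\begin{equation}\label{TV}
d_{TV}(P_0,P_1)\le C\alpha+o(1).
\end{equation}
This proves part (i). Indeed, under one of the two hypotheses any estimator errs by at least $\beta\theta\alpha\rho_N/2$ with probability at least $(1-d_{TV}(P_0,P_1))/2$. Passing to subsequences, we may treat the two possible values of $\delta$ separately.

The case $\delta=N^{-1/(\beta+2\nu)}$ is the argument of \cite{hal1984}. Take $\vartheta(s)=\min\{1,(s/\delta)^\nu\}$. Then $f_1=f_0$ on $[\delta,1)$, while on $(0,\delta)$
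$$
|f_1(x)/f_0(x)-1|=|\e^{\beta\theta\phi(x)}(1+\theta D\phi(x))-1|\le C\Delta(\delta/x)^{1/4}.
$$
Hence $Nd_H^2(F_0,F_1)\le CN\Delta^2\delta^\beta=C\alpha^2$. The shocks and loadings are independent of the $U_i$, so \eqref{TV} follows.

In the rest of the proof $\delta=T^{-1/(1+2\nu)}$, so that $T\delta\Delta^2=\alpha^2$.

\smallskip
{\it Step 2: perturbing the common shock.} Take $\vartheta(s):=(s/(\delta+s))^m$ with $m:=\lceil\nu\rceil$. Then $1-\vartheta(s)$ and $s\vartheta'(s)$ are at most $m\delta/(\delta+s)$, which gives
\begin{equation}\label{phi}
|D^j\phi(u)|\le C\Delta\sqrt{\delta/u}\le C(Tu)^{-1/2},\qquad 0<u\le1,\quad j\le2.
\end{equation}
The function $\phi$ extends analytically to the right half-plane, in which $|1-\vartheta(s)|\le C\delta/(\delta+|s|)$. Define real numbers $k_l$ by
$$
K(z)=\sum_{l\ge0}k_lz^l:=\frac{\phi(1-z)}{1+z},\qquad |z|<1.
$$
We claim that $|K(z)|\le C\Delta\ln(1+\delta/|1-z|)$. Let $u=1-z$. If $|u|<1$, integrate along the arc from $u$ to $|u|$ and then along the real axis, and use $|2-u|\ge1$. If $|u|\ge1$, the segment from $u$ to 2 lies in $\{\operatorname{Re}s\ge1/2\}$, so $|\phi(u)|\le C\Delta\delta|2-u|$. This proves the claim. Parseval's identity on circles of radius tending to 1 now gives
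\begin{equation}\label{k}
\sum_{l\ge0}k_l^2\le C\Delta^2\int_0^\infty\ln^2(1+C\delta/y)\,\d y\le C\Delta^2\delta=C\alpha^2/T.
\end{equation}

Put $w(t):=\sum_{l\ge0}k_l\eta(t-1-l)$. Let $\eta^*(t):=\eta(t)+w(t)$ for $2\le t\le T$, and $\eta^*(t):=\eta(t)$ for $t\le1$. Denote by $P_0^*$ the law of $(\widehat U_1,\dots,\widehat U_N)$ when $U_i\sim F_0$ and $\eta$ is replaced by $\eta^*$.

The sequences $\eta$ and $\eta^*$ generate the same filtration, and $w$ is predictable. By the chain rule and (A5), the Kullback--Leibler divergence of the law of $(\eta^*(t))_{t\le T}$ from that of $(\eta(t))_{t\le T}$ is at most $C\sum_{t=2}^T\E w(t)^2\le C\alpha^2$. Pinsker's inequality gives
$$
d_{TV}(P_0,P_0^*)\le C\alpha.
$$
It remains to prove that $d_{TV}(P_0^*,P_1)\to0$.

\smallskip
{\it Step 3: the effect on one series.} A star marks quantities computed from $\eta^*$; identity \eqref{R} holds for them too. Let $1/T\le u\le1$, $j\le3$, and let $q\ge2$ be arbitrary. We have $X^*=X+bY$ with $Y(t):=\sum_{s=2}^ta^{t-s}w(s)$. By \eqref{BM} and \eqref{k}, $\|w(t)\|_q\le C/\sqrt T$. By \eqref{Da},
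$$
\|D^jY(t)\|_q\le\frac C{u\sqrt T}\le\frac C{\sqrt u}.
$$
So the bounds of Proposition~\ref{prop:mom} for $X(t)$, $\overline X$, $B_1$, $B_2$ remain true with stars. Also $\|V-T\|_q\le C\sqrt T$ and $\|V^*-V\|_q\le C$. Next,
$$
M^*-M=b\sum_{t=2}^TX(t-1)w(t)+b\sum_{t=2}^TY(t-1)\zeta(t)+b^2\sum_{t=2}^TY(t-1)w(t).
$$
After applying $D^j$, the second sum has $L^q$ norm at most $C/u$ by \eqref{BM}. So has the third, by the Cauchy--Schwarz inequality.

The first sum equals $\sum_{l\ge0}a^l\Sigma_l$, where $\Sigma_l:=\sum_{t=2}^T\zeta(t-1-l)w(t)$ has mean $(T-1)bk_l$ given $(b,c)$. Each $\Sigma_l$ is a bilinear form in $\zeta(s)$, $\eta(s')$ whose squared coefficients sum to $(T-1)\sum_{l'}k_{l'}^2\le C$. Apply \eqref{BM} once to its centred diagonal and twice to each of the parts $s<s'$ and $s>s'$. This gives $\|\Sigma_l-(T-1)bk_l\|_q\le C$. Using \eqref{Da} again, we conclude that
$$
\|D^jB_3\|_q\le C/u,\qquad B_3:=M^*-M-b^2TK(a).
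$$

Let $\tau:=T^\varepsilon$, where $\varepsilon>0$ is small and will be fixed at the end. Let ${\cal A}$ be the event that $|V-T|,|V^*-T|\le\tau\sqrt T$ and, for all $u\in[1/T,1]$ and $j\le2$,
$$
|D^jM|\le\tau\sqrt{T/u},\qquad |D^jB|\le\tau/u\quad\text{for }B=B_1,B_2,B_1^*,B_2^*,B_3.
$$
This event does not depend on $U$. Apply \eqref{Sob} on $O(\ln T)$ dyadic intervals and Markov's inequality with large $q$. The result is $\P({\cal A}^c)=O(T^{-3})$. Hence, with probability tending to 1,
\begin{equation}\label{good}
\P({\cal A}^c\,|\,\eta)\le T^{-2}.
\end{equation}

Write $O_j(\cdot)$ for a bound which holds for a function and for its first $j$ derivatives $D,\dots,D^j$. Let $u_0:=\tau^4/T$ and $H(u):=(1-a^2)M(u)/T$. Note that $(1-a^2)K(a)=u\phi(u)$. On ${\cal A}$ and for $u\in[u_0,1]$, both $M$ and $M^*$ are $O_2(\tau\sqrt{T/u})$, by \eqref{phi}. The denominator in \eqref{R}, with or without stars, is $T(1+O_2(\tau/\sqrt{Tu}))$, and $\tau/\sqrt{Tu}\le1/\tau$. Therefore
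\begin{equation}\label{hexp}
\begin{aligned}
h(u)&=u-H(u)+O_2(\tau^2/T),\\
h^*(u)&=u-H(u)-b^2u\phi(u)+O_2(\tau^2/T),\\
\psi(u)&=u+\theta u\phi(u)+O_2(1/T).
\end{aligned}
\end{equation}
Each of these three functions is of the form $u+O_2(\tau\sqrt{u/T})$.

\smallskip
{\it Step 4: the two densities.} Put $u_1:=\tau^2/\sqrt T$ and $J:=[2u_0,1-u_1]$. Suppose that $g_1,g_2=O_2(\tau\sqrt{u/T})$ on $[u_0,1]$. Then $u-g_1(u)$ has derivative $1+O(1/\tau)$, and its range contains $J$. Its inverse $y(x)$ satisfies $y=x+g_1(y)$, $y-x=O(\tau\sqrt{x/T})$ and $y'-1=O(\tau/\sqrt{Tx})$. The mean value theorem, applied to $g_1+g_2$ and to its derivative, gives
$$
y(x)+g_2(y(x))=x+g_1(x)+g_2(x)+O_1(\tau^2/T),\qquad x\in J.
$$
We apply this to \eqref{hexp}, with inverses taken on $[u_0,1]$. On ${\cal A}$ and for $x\in J$,
\begin{align*}
d_0(x)&:=(h^*)^{-1}(x)-x=H(x)+b^2x\phi(x)+O_1(\tau^2/T),\\
d_1(x)&:=\psi(h^{-1}(x))-x=H(x)+\theta x\phi(x)+O_1(\tau^2/T).
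\end{align*}
Condition on the shocks and loadings, and restrict to $\{U\ge u_0\}$. On $J$, the variable $h^*(U)$ with $U\sim F_0$ then has density $q_0$, and $h(U)$ with $U\sim F_1$ has density $q_1$, where
$$
q_j(x):=f_0(x+d_j(x))(1+d_j'(x)).
$$

Let $\chi(x):=\tau/((1-x)\sqrt{Tx})$. On $J$ we have $\chi\le C/\tau$, $|d_j|\le Cx(1-x)\chi$ and $|d_j'|\le C\chi$. Moreover, $f_0$ is comparable to $x^{\beta-1}(1-x)^4$, and $|f_0^{(l)}(x)|\le Cf_0(x)/(x(1-x))^l$ for $l\le2$. Taylor's formula gives $q_j=f_0+(f_0d_j)'+O(f_0\chi^2)$. Thus on ${\cal A}$, $q_j\ge f_0/2$ and
\begin{equation}\label{qdiff}
q_0-q_1=(b^2-\theta)(x\phi f_0)'+O(f_0\chi^2),\qquad (x\phi f_0)'=O(f_0\chi).
\end{equation}
The random term $H$ has cancelled. Also, on ${\cal A}$,
\begin{equation}\label{mass}
\int_Jq_j\,\d x\ge F_0(1-2u_1)-F_0(3u_0)\ge1-C(u_0^\beta+u_1^5).
\end{equation}

\smallskip
{\it Step 5: conclusion.} Given $\eta$, the $\widehat U_i$ are i.i.d.\ in the constructions of both $P_0^*$ and $P_1$. Call their conditional laws $Q_0$ and $Q_1$, and suppose that \eqref{good} holds. The measure $Q_j$ is the sum of the measure with density $\bar q_j:=\E[q_j\1_{\cal A}|\eta]$ on $J$ and a nonnegative remainder. By \eqref{mass}, the remainder has mass at most $T^{-2}+C(u_0^\beta+u_1^5)$.

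Since $\E[b^2-\theta|\eta]=0$, we have $|\E[(b^2-\theta)\1_{\cal A}|\eta]|\le T^{-2}\le\chi$. So \eqref{qdiff} gives $|\bar q_0-\bar q_1|\le Cf_0\chi^2$, while $\bar q_j\ge f_0/4$. As $d_H^2$ is subadditive under addition of measures,
\begin{align*}
d_H^2(Q_0,Q_1)&\le C\int_Jf_0\chi^4\,\d x+C(T^{-2}+u_0^\beta+u_1^5)\\
&\le\frac{C\tau^4}{T^2}\int_{1/T}^1x^{\beta-3}\d x+C\big(T^{-2}+\tau^{4\beta}T^{-\beta}+\tau^{10}T^{-5/2}\big)
\le C\tau^{4\beta+10}\,T^{-\min\{\beta,2\}}.
\end{align*}
Choose $\varepsilon$ so that $(4\beta+10)\varepsilon<\min\{\beta,2\}-\gamma$. Then $Nd_H^2(Q_0,Q_1)\to0$ uniformly on the event \eqref{good}. Therefore
$$
d_{TV}(P_0^*,P_1)\le\E\,d_{TV}(Q_0^{\otimes N},Q_1^{\otimes N})\to0,
$$
which proves \eqref{TV}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(ii)]
Let $F_N(x):=N^{-1}\sum_i\1(U_i<x)$ and $\widehat F_N(x):=N^{-1}\sum_i\1(\widehat U_i<x)$. Define the linear functional
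$$
{\cal L}\varphi:=\varphi(\delta)-\beta\int_0^\delta\varphi(x)\frac{\d x}x,
$$
which vanishes on $x^\beta$. As in \cite{lei2020}, write the denominator of \eqref{est} as an integral. This gives
\begin{equation}\label{ratio}
\widetilde\beta_N-\beta=\frac{{\cal L}\widehat F_N+\beta\int_0^{\delta^r}\widehat F_N(x)\,\d x/x}{\int_{\delta^r}^\delta\widehat F_N(x)\,\d x/x}.
\end{equation}
By \eqref{a}, the integral in the numerator has mean $O(\delta^{r\beta})$, and
\begin{equation}\label{L1}
\E|\widehat F_N(x)-\kappa x^\beta|\le Cx^\beta\big(x^\nu+(Nx^\beta)^{-1/2}+(Tx)^{-1/2}\big).
\end{equation}
Hence the numerator of \eqref{ratio}, and its denominator minus $\kappa\delta^\beta/\beta$, both have $L^1$ norm at most
\begin{equation}\label{err}
C\delta^\beta\big(\delta^\nu+\delta^{(r-1)\beta}+(N\delta^\beta)^{-1/2}+(T\delta)^{-1/2}\big).
\end{equation}
For $\delta=\rho_N^{1/\nu}$ and $r\ge1+\nu$ this is at most $C\delta^\beta\rho_N$, uniformly over ${\cal G}$. Markov's inequality finishes the proof.
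\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Relations \eqref{ratio}--\eqref{err} hold for any fixed $G$ satisfying (G). So the denominator of \eqref{ratio} is $(\kappa/\beta+o_p(1))\delta^\beta$. Decompose
$$
{\cal L}\widehat F_N={\cal L}(F_N-F)+{\cal L}\Psi+{\cal L}F+{\cal L}(\widehat F_N-F_N-\Psi).
$$
Here ${\cal L}F=O(\delta^{\beta+\nu})$. The series are i.i.d.\ given $\eta$, so \eqref{a} yields
$$
\E(\widehat F_N(x)-F_N(x)-\Psi(x))^2\le CN^{-1}x^\beta(Tx)^{-1/2}.
$$
The last term of the decomposition thus has $L^2$ norm at most $C\delta^\beta(N\delta^\beta)^{-1/2}(T\delta)^{-1/4}$.

The first term is the centred average of the variables $\1(U_i<\delta)(1-\beta\ln(\delta/U_i))$. They have variance $\kappa\delta^\beta(1+o(1))$ and third absolute moment $O(\delta^\beta)$. By Lyapunov's theorem,
$$
W_N':=(N/(\kappa\delta^\beta))^{1/2}{\cal L}(F_N-F)\to_d{\cal N}(0,1),
$$
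and $W_N'$ is independent of $\eta$. In view of \eqref{delta}, we arrive at
\begin{equation}\label{main}
\widetilde\beta_N-\beta=\frac{\beta(W_N'+o_p(1))}{\sqrt{\kappa N\delta^\beta}}+(1+o_p(1))\frac{\beta\,{\cal L}\Psi}{\kappa\delta^\beta}.
\end{equation}

(ii) If $\theta=0$, then $\Psi$ is nonrandom. Substitute $x=\delta y$ in \eqref{c} and use dominated convergence, which applies because $y^{\beta-2}$ is integrable on $(0,1)$. Since ${\cal L}x^{\beta-1}=-\delta^{\beta-1}/(\beta-1)$, we get
$$
\frac{\beta\,{\cal L}\Psi}{\kappa\delta^\beta}=\frac{\mu_\beta+o(1)}{T\delta}+O(\delta^\nu).
$$
By \eqref{delta}, the term $O(\delta^\nu)$ is absorbed in the first term of \eqref{main}.

(i) In the same way, \eqref{b} gives
$$
\frac{\beta\,{\cal L}\Psi}{\kappa\delta^\beta}=\frac{2\theta\beta^2W_N''+o_p(1)}{\sqrt{T\delta}},\qquad W_N'':=\frac1{\sqrt T}\sum_{t=2}^T\eta(t)Z(t),
$$
where
$$
Z(t):=\sqrt\delta\sum_{l\ge0}\pi_l\,\eta(t-1-l),\qquad \pi_l:=(1-\delta)^l-\beta\int_0^1y^{\beta-1}(1-\delta y)^l\,\d y.
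$$
We have $|\pi_l|\le C(1+l\delta)^{-\beta}$. Hence $\sum_l|\pi_l|\le C/\delta$, and by dominated convergence
\begin{equation}\label{v}
\delta\sum_l\pi_l^2\to v:=\int_0^\infty\Big(\e^{-s}-\beta\int_0^1y^{\beta-1}\e^{-sy}\d y\Big)^2\d s>0.
\end{equation}
Expanding the square gives
$$
v=\frac12+\Big(\frac{2\beta^2}{2\beta-1}-2\beta\Big)\int_0^1\frac{y^{\beta-1}}{1+y}\,\d y=\frac{\sigma_\beta^2}{4\beta^4}.
$$

The sum $W_N''$ is a martingale. It satisfies Lyapunov's condition, since $\|\eta(t)Z(t)\|_{2p}\le C$ by \eqref{BM}. Its conditional variance $T^{-1}\sum_tZ(t)^2$ is a quadratic form in $\eta$. The diagonal part of this form tends to $v$ in $L^1$, by the law of large numbers. The off-diagonal part is centred, and its variance is at most
$$
\frac2{T^2}\sum_{t,t'=2}^T\operatorname{Cov}(Z(t),Z(t'))^2\le\frac CT\,\delta\Big(\sum_l|\pi_l|\Big)^2\le\frac C{T\delta}\to0.
$$
Thus $W_N''\to_d{\cal N}(0,v)$. The variables $W_N'$ and $W_N''$ are independent. So \eqref{main} gives the claim along every subsequence on which $N\delta^\beta/(T\delta)$ converges in $[0,\infty]$, and therefore along the whole sequence.
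\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $\theta>0$. By Theorem~\ref{thm:limit}(i), $(\kappa N\delta^\beta)^{1/2}(\widetilde\beta_N-\beta)/\beta$ is an asymptotically standard normal variable multiplied by
$$
\Big(1+\frac{\theta^2\sigma_\beta^2}{\beta^2}\,\frac{\kappa N\delta^{\beta-1}}T\Big)^{1/2}.
$$
This proves (i). It also proves (iii), because $\widetilde\beta_N\to_p\beta$ and, by \eqref{L1}, $\widetilde K_N/(\kappa N\delta^\beta)\to_p1$.

If $\theta=0$, the same normalized error equals $W_N+(\mu_\beta/\beta+o_p(1))(\kappa N\delta^{\beta-2})^{1/2}/T$. This tends to ${\cal N}(0,1)$ if $(N\delta^{\beta-2})^{1/2}/T\to0$. Otherwise, when $\mu_\beta\ne0$, it has a subsequence which either diverges in probability or tends to a normal law with nonzero mean. This proves (ii).
\end{proof}

\end{document}
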